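# The Price of Local Calibration in Imbalanced Learning via Rank Equalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be well calibrated overall and badly calibrated on its rare classes. Recent analysis of imbalanced learning takes this gap as given. We ask whether it can be closed for the entire ranked prediction, so that the top-1, …, top-$k$ reliability diagrams are all exact within every ground-truth class, and what this costs. We show that any classifier can be randomly re-ranked to achieve this without lowering any worst-class top-$k$ accuracy. Cross-entropy, however, pays a tight worst-case factor of order $\log\log k$, whatever the number of classes $C$. When all $C$ diagrams are required, a worst-class cross-entropy $V$ bounded away from zero becomes $(1+o(1))\,V\ln(e\ln C/V)$ on the hardest problems. Finally, we give an algorithm whose calibration error on a class with $N_y$ held-out samples is $O(\sqrt{\log C/N_y})$, however rare the other classes are.

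## 1 Introduction

Models trained on long-tailed data are usually evaluated separately on frequent and rare classes. Wang et al. [1] carried this practice over to reliability diagrams. They observed that mixup repairs the overall diagram but leaves the few-shot diagram far from the diagonal. They then modeled the remaining gap by class-dependent slopes and built these slopes into the loss.

This leaves open whether the gap has to be there. With many labels, a model is typically used through its short lists, so the first prediction is not the only one that matters. Let $\mathrm{Conf}_r$ be the total probability of the $r$ highest-ranked labels. Closing the gap up to depth $k$ means

$$
\mathbb P\big[\,y\text{ is among the top }r\ \big|\ \text{true class }y,\ \mathrm{Conf}_r\big]=\mathrm{Conf}_r\qquad\text{for all }y\text{ and all }r\le k. \tag{1}
$$

*Can one classifier satisfy all these constraints, and how much predictive quality must it give up?*

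The constraints are tightly coupled. The classifier does not see the true class, and every label it demotes promotes others. Even the Bayes posterior violates Eq. (1). On the other hand, a classifier that satisfies Eq. (1) keeps its diagrams under every change of the class prior. Tab. 1 lists the closest existing analyses.

**Table 1.** Existing analyses of class-dependent calibration.

| Reference | Object | Type of result |
|---|---|---|
| Wang et al. [1] | Top-1 diagrams of class groups | Gap is observed, then assumed |
| Kiefer [2], Brown [3] | Confidence of one decision | Admissibility; explicit procedures for two classes |
| Podkopaev and Ramdas [4] | Whole probability vector | Calibration for one target prior, using target data |
| This paper | All top-$r$ diagrams of every class | Exact for all priors; tight price; finite-sample algorithm |

Our contributions are the following.

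- **New technique.** We introduce the *deadline shuffle*, a random re-ranking that gives every label a guarantee independent of how the other labels are treated. It yields Eq. (1) at all depths with no loss in any worst-class top-$r$ accuracy (Thm. 1).
- **Tight price.** The worst-case price in cross-entropy is a factor of order $\log\log k$, and we find its leading constant (Thm. 2). The lower bound also holds for approximate calibration and for the balanced cross-entropy.
- **Localized algorithm.** We learn the re-ranking from data. The error on each class depends only on the sample size of that class (Thm. 3).

## 2 Related Work

### 2.1 Imbalanced Learning

Loss-oriented methods modify cross-entropy through class-dependent weights, margins and offsets. Their theory concerns consistency and generalization for the balanced error [1], [5], [6]. Calibration matters here because logit adjustment presupposes good probability estimates [7], and several training methods improve it empirically [8].

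We localize by ground-truth class, as in the usual many/medium/few evaluation. This notion differs from Assumptions 2 and 3 of [1], which are pointwise statements about the posterior. We use neither assumption.

### 2.2 Model Calibration

Confidence calibration [9] and its within-top-$r$ extension [10] are defined for a single joint distribution. Top-label calibration [11] also conditions on the *predicted* class. Under label shift, one can recalibrate with estimated importance weights or use label-conditional conformal prediction [4]. The latter is valid for every prior, but it returns sets of varying size at a prescribed coverage level.

For $k=1$, Eq. (1) is Kiefer's conditional confidence, with a coefficient that does not depend on the state of nature [2]. Brown [3] studies the finest such procedure for two states. Our subject is the simultaneous calibration of many nested lists and its cost, for which we know of no earlier result.

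We borrow several ideas. Equalizing error rates by randomization is familiar from fair classification [12], [13]. Our lower bound starts from the fact that conditional error probabilities yield e-variables [14]. The relation between entropy and expected log-rank is classical [15], as are permutations with one-sided position restrictions [16]. Our algorithm follows the reduction of Blackwell approachability to no-regret learning [17].

## 3 Preliminary

Let $\mathcal Y=[C]=\{1,\dots,C\}$ with $C\ge2$. A *problem* is a tuple of class-conditional distributions $(\mathcal D_1,\dots,\mathcal D_C)$.

A *predictor* is a possibly randomized map from an input $x$ to a probability vector $p$ and a ranking. The ranking is a bijection $\mathrm{rk}:\mathcal Y\to[C]$ that lists $p$ in nonincreasing order, so it only serves to break ties. We write $\mathbb P_y$ and $\mathbb E_y$ for probability and expectation over $x\sim\mathcal D_y$ and the randomness of the predictor. Under $\mathbb P_y$, the rank of the true label is $R:=\mathrm{rk}(y)$. Put

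$$
\mathrm{Conf}_r:=\sum_{z:\,\mathrm{rk}(z)\le r}p_z,\qquad \mathrm{CE}_y(p):=\mathbb E_y[-\ln p_y].
$$

**Definition 1 (Local Calibration).** The expected calibration error of class $y$ at depth $r$ is

$$
\mathrm{ECE}_{y,r}:=\mathbb E_y\big|\mathbb P_y[R\le r\mid \mathrm{Conf}_r]-\mathrm{Conf}_r\big|
=\sup_{|g|\le1}\mathbb E_y\big[g(\mathrm{Conf}_r)\,(\mathbf 1[R\le r]-\mathrm{Conf}_r)\big]. \tag{2}
$$

A predictor is *locally calibrated to depth $k$* if $\mathrm{ECE}_{y,r}=0$ for all $y$ and all $r\le k$.

For $F:\{0,\dots,C\}\to\mathbb R$, let $\check F$ be its greatest convex minorant. A *contact point* is an $r$ with $\check F(r)=F(r)$. Both $0$ and $C$ are contact points, and $\check F$ is linear between consecutive ones. For a vector $w$, put $\mathrm{osc}(w):=\max w-\min w$.

The uniform vector with a uniformly random ranking is locally calibrated but useless. We therefore ask:

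- **(RQ1)** Can local calibration preserve the accuracy of a given model?
- **(RQ2)** How much cross-entropy does it cost?

## 4 Feasibility Analysis

Sec. 4.1 compares local and global calibration. Sec. 4.2 introduces our main tool, and Sec. 4.3 uses it to answer **(RQ1)**.

### 4.1 Global versus Local Calibration

Let $\mathrm{ECE}_{\pi,r}$ be the quantity in Eq. (2) when the true class is drawn from a prior $\pi$. The last expectation in Eq. (2) is linear in the distribution, which gives the following observation.

**Proposition 1.** For every prior, $\mathrm{ECE}_{\pi,r}\le\sum_y\pi_y\mathrm{ECE}_{y,r}$, with equality at point masses. Hence local calibration is equivalent to calibration of the same diagrams under every label shift.

The Bayes posterior need not have this property. Let class 1 always produce the input $a$, and let class 2 produce $a$ and $b$ equally often. At $a$, the balanced posterior reports confidence $2/3$. There it is always right on class 1 and always wrong on class 2, so both local errors equal $1/3$. A local calibration gap therefore does not by itself indicate poor training.

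**Remark 1.** We cannot also condition on the predicted label. Under $\mathbb P_y$, that label determines correctness, so the confidence would have to be $0$ or $1$. Since $\mathrm{Conf}_1\ge1/C$, the classifier would have to be perfect.

### 4.2 The Deadline Shuffle

Give each label $y$ a cost vector $w_y\in\mathbb R^C$, where $w_y(r)$ is the cost of placing $y$ at position $r$. The costs need not be monotone, because a class that is too accurate at some depth has to be demoted there. Define

$$
W_y(r):=\sum_{i\le r}w_y(i),\qquad \hat w_y(r):=\check W_y(r)-\check W_y(r-1).
$$

Thus $\hat w_y$ is the nondecreasing isotonic regression of $w_y$.

**Definition 2 (Deadline Shuffle).** Given a ranking $\mathrm{rk}$, let the deadline $d_y$ be the first contact point of $W_y$ with $d_y\ge \mathrm{rk}(y)$. Output a uniformly random ranking $\mathrm{rk}'$ among those satisfying $\mathrm{rk}'(y)\le d_y$ for all $y$.

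The input ranking meets all deadlines, so the shuffle is well defined. The next lemma is proved in Appendix A.1.

**Lemma 1.** For every input ranking and every label $y$,

$$
\mathbb E\big[w_y(\mathrm{rk}'(y))\big]\le \hat w_y(\mathrm{rk}(y)).
$$

The right-hand side does not involve the costs of the other labels. This decouples the classes.

### 4.3 Rank Equalization

Let $G:\{0,\dots,C\}\to[0,\infty)$ satisfy $G(0)=1$ and $G(C)=0$. We think of $G(r)$ as a bound on the top-$r$ error of every class. Set

$$
T:=\check G,\qquad \sigma_r:=T(r-1)-T(r). \tag{3}
$$

Then $\sigma$ is a nonincreasing probability vector with tail $T\le G$.

Let $K_w$ be the following random re-ranking. First, for each pair of consecutive contact points $a<b$ of $G$, permute the positions $a+1,\dots,b$ uniformly. Then apply the deadline shuffle with costs $w=(w_y)_y$. We write $R'$ for the rank of the true label after a re-ranking.

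**Lemma 2.**

(a) If $\mathbb P_y[R>r]\le G(r)+\gamma$ for all $r$, then for every $w$ the output of $K_w$ satisfies

$$
\mathbb E_y[w_y(R')]\le\langle\sigma,w_y\rangle+\gamma\,\mathrm{osc}(w_y).
$$

(b) There is a single random re-ranking under which $R'$ has law exactly $\sigma$ for every class $y$ that satisfies $\mathbb P_y[R>r]\le G(r)$ for all $r$.

The proof is in Appendix A.2. To let the confidence vary with the input, we allow a *bin* $B\in[M]$, which is any randomized function of the input and the model output.

**Theorem 1 (Rank Equalization).** For every problem, predictor $q$ and bin rule $B$, there is a post-processing of $q$ whose confidences depend only on $B$ and satisfy

$$
\mathbb P_y[R'\le r\mid B]=\mathrm{Conf}_r\ \ge\ \min_z\mathbb P_z[R\le r\mid B]\qquad\text{for all }r\in[C].
$$

Here $y$ and $z$ range over the classes with positive mass in the bin. In particular, the new predictor is locally calibrated to depth $C$. With one bin, no worst-class top-$r$ accuracy decreases.

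*Proof.* In each bin, apply Lem. 2(b) with $G(r)=\max_z\mathbb P_z[R>r\mid B]$. Give probability $\sigma_r$ to the label at the new position $r$. Since $\mathrm{Conf}_r=1-T(r)$ is a function of $B$, the tower property gives local calibration. ∎

**Remark 2.** With one bin, the worst-class Brier score grows by a factor of at most $4$. The new score of each class is $1-\|\sigma\|_2^2\le2(1-\sigma_1)\le2\max_z\mathbb P_z[R>1]$, and the Brier loss of $q$ is at least $1/2$ whenever $R>1$.

## 5 Price Analysis

We turn to **(RQ2)**, where no analogue of Remark 2 holds. Define the price of local calibration by

$$
\Pi_{C,k}(V):=\sup_{\text{problems}}\ \inf_{p}\ \max_y \mathrm{CE}_y(p).
$$

The supremum runs over $C$-class problems that admit a predictor $q$ with $\max_y\mathrm{CE}_y(q)\le V$. The infimum runs over all predictors that are locally calibrated to depth $k$. We use two functions:

$$
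\Psi(V,k):=\int_0^{\ln k}\min\Big\{1,\frac Vt\Big\}\,dt=V\ln\frac{e\ln k}{V}\qquad(0<V\le\ln k),
$$

$$
\Phi_k:=A_k+2\ln(1+A_k)+7,\qquad\text{where } A_k:=\ln\log_2(k+3).
$$

Note that $\Phi_k=(1+o(1))\ln\ln k$.

### 5.1 Upper Bounds

The following bounds are proved in Appendices B.1–B.3.

**Proposition 2.** Suppose $\max_y\mathrm{CE}_y(q)\le V$ with $V>0$, and let $1\le k\le C$. Each bound below is achieved by a post-processing $p$ of $q$ that is locally calibrated to depth $k$.

(a) If $V\le\ln C$, then $\max_y\mathrm{CE}_y(p)\le\Psi+1+\ln(1+\Psi)$, where $\Psi=\Psi(V,C)$.

(b) $\max_y\mathrm{CE}_y(p)\le1+V\Phi_k$.

(c) $\max_y\mathrm{CE}_y(p)\le35\,V\Phi_k$.

**Remark 3.** Part (c) requires an input-dependent confidence. Consider two classes that produce a shared input with probability $b$ and are otherwise separated. Then $V=b\ln2$ is attainable, but some class has error at least $b/2$. A constant calibrated confidence therefore costs $\Omega(V\ln(1/V))$. Our proof uses dyadic confidence bins and moves a small share of the easy inputs into each of the harder bins.

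### 5.2 Lower Bound

The next result, proved in Appendix B.4, applies to all predictors. It also relaxes both the calibration requirement and the performance criterion.

**Proposition 3.** For all $V_0,\zeta>0$ there is $k_0$ with the following property. If $C\ge k\ge k_0$ and $V_0\le V\le\ln k$, then some $C$-class problem admits a predictor $q$ with $\max_y\mathrm{CE}_y(q)\le V$, while every predictor $p$ with $\mathrm{ECE}_{y,r}\le1/\ln k$ for all $y$ and $r\le k$ satisfies

$$
\frac1C\sum_y\mathrm{CE}_y(p)\ \ge\ (1-\zeta)\,\Psi(V,k).
$$

### 5.3 The Price of Local Calibration

**Theorem 2 (Tight Price).**

(a) Fix $V_0>0$. As $C\to\infty$, uniformly over $V_0\le V\le\ln C$,

$$
\Pi_{C,C}(V)=(1+o(1))\,V\ln\frac{e\ln C}{V}.
$$

(b) Fix $V>0$. As $k\to\infty$, uniformly over $C\ge k$,

$$
\Pi_{C,k}(V)=(1+o(1))\,V\ln\ln k.
$$

(c) For all $1\le k\le C$, with universal constants,

$$
\sup_{V>0}\ \Pi_{C,k}(V)/V=\Theta\big(1+\ln\ln(k+2)\big).
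$$

*Proof.* The three upper bounds follow from the three parts of Prop. 2, using $\Psi(V,C)\ge\Psi(V_0,C)\to\infty$ for (a). Prop. 3 gives the lower bounds for large $k$. For bounded $k$ in (c), take identical classes and $V=\ln C$. By Jensen's inequality every predictor has worst-class cross-entropy at least $V$, so the ratio is at least $1$. ∎

The theorem and its proof give three insights.

**(In1) Where does the iterated logarithm come from?** A class with cross-entropy $V$ can have a top-$r$ error near $V/\ln r$, but not at all scales of $r$ at once. Different classes can reach this limit at different scales. On the inputs they share, a locally calibrated model must report all these errors together. Integrating $V/t$ over $t=\ln r$ gives $\Psi$.

**(In2) Which classes pay?** Equalization lowers the performance of easy classes. Prop. 3 shows that no method avoids this in general, because its lower bound holds for the average over classes.

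**(In3) Does the number of classes matter?** The order of the worst-case factor depends only on the number of diagrams required. For example, calibrating depths one to five in every class costs at most a universal constant factor.

## 6 Methodology

So far the class-conditional distributions were known. Now suppose we have $N_y$ independent samples from each $\mathcal D_y$, independent of $q$ and of the bin rule.

In each bin, the re-ranking must satisfy $C(C-1)$ coupled constraints. Lem. 2(a) lets each class enforce its own constraints, whatever costs the other classes choose. Alg. 1 therefore runs one learner per class on a shared clock $[0,1)$, and each class updates at its own frequency. Fix $\delta\in(0,1)$ and put $L:=\ln(4C^2M/\delta)$.

---

**Algorithm 1: Learning the Re-Ranking (run separately in each bin)**

1. Split the samples of class $y$ in the bin into two halves of size $n_y$, discarding one sample if necessary. A class with $n_y=0$ uses $w_y=0$ and is skipped below.
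2. Let $\hat T_y(r)$ be the top-$r$ error on the first half. For $0<r<C$, set
$$G(r):=\max\Big\{0,\ \max_y\big(\hat T_y(r)-\sqrt{L/(2n_y)}\big)\Big\}.$$
Set $G(0)=1$ and $G(C)=0$, and define $T,\sigma$ by Eq. (3).
3. Let $\mathcal G$ consist of the cost vectors $\pm(\mathbf 1[\,\cdot>r]-T(r))$ for $0<r<C$. On the interval $I_{y,i}:=[(i-1)/n_y,\,i/n_y)$, class $y$ uses the cost $w_{y,i}$. This is the average of $g\in\mathcal G$ with weights proportional to
$$\exp\Big(\sqrt{2L/n_y}\,\sum_{i'<i}g(R_{y,i'})\Big).$$
Write $w(\omega)$ for the costs of all classes at time $\omega$.
4. Process the pairs $(y,i)$, $i\le n_y$, in increasing order of $i/n_y$. Draw $\omega$ uniformly from $I_{y,i}$ and apply $K_{w(\omega)}$ to the $i$-th second-half sample of class $y$. Record the new rank of $y$ as $R_{y,i}$.
5. To predict, draw $\omega$ uniformly from $[0,1)$, apply $K_{w(\omega)}$, and give probability $\sigma_r$ to position $r$.

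---

The deadline shuffle is easy to sample. Process the labels by increasing deadline, and place each in a uniformly random free position that meets its deadline. The number of choices at each step does not depend on earlier choices, so the result is uniform. Given the model's ranking and the stored deadline tables, each update and each prediction takes $O(C)$ operations.

The following guarantee is proved in Appendix C.

**Theorem 3 (Localized Guarantee).** With probability at least $1-\delta$, the output of Alg. 1 satisfies, for all classes $y$ and depths $r$,

$$
\mathrm{ECE}_{y,r}\le e_y:=10\sqrt{\frac{M\ln(4C^2M/\delta)}{N_y}}.
$$

On the same event, its confidences satisfy $\mathrm{Conf}_r\ge\min_z\mathbb P_z[R\le r\mid B]$, as in Thm. 1.

By Prop. 1, the error under any test prior $\pi$ is then at most $\sum_y\pi_ye_y$. No target data are needed.

**Remark 4.** The algorithm also attains the leading term of Thm. 2(a). Take $M=1$ and suppose $\max_y\mathrm{CE}_y(q)\le V\le\ln C$. On the event of Thm. 3, Appendix B.1 bounds the entropy $H(\sigma)$ by the quantity in Prop. 2(a).

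Report $\sigma'_r=(1-1/C)\sigma_r+1/C^2$, which changes each confidence by at most $1/C$. The sequence $-\ln\sigma'_r$ is nondecreasing with oscillation at most $2\ln C$. Summation by parts therefore gives

$$
\mathrm{CE}_y\le H(\sigma)+\ln2+2e_y\ln C.
$$

For fixed $\delta$, the extra terms are $O(1)$ once every class has $\ln^3C$ samples.

## 7 Conclusion and Future Work

All top-$r$ reliability diagrams can be made exact within every class at once. In the worst case, this costs nothing in worst-class accuracy, at most a constant factor in Brier score, and a factor of order $\log\log k$ in cross-entropy. The required re-ranking can be learned at a separate rate for each class.

Our results are theoretical, and the constants $7$, $10$ and $35$ are not optimized. We have not measured how much accuracy the easy classes lose on real benchmarks. It also remains open to match the multiplicative bound of Prop. 2(c) from few samples when $V$ is very small.

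## Appendix A: Proofs of Feasibility Analysis

### A.1 Proof of Lem. 1

Fix $y$ and put $d=d_y$. Suppose an admissible ranking places $y$ at position $r<d$. Exchanging positions $r$ and $r+1$ keeps it admissible, since $y$ still meets its deadline and the other label moves up. This map is injective, so $\mathbb P[\mathrm{rk}'(y)=r]$ is nondecreasing on $\{1,\dots,d\}$.

The law of $\mathrm{rk}'(y)$ is therefore a mixture of uniform laws on the intervals $\{a+1,\dots,d\}$ with $0\le a<d$. The average cost on such an interval is

$$
\frac{W_y(d)-W_y(a)}{d-a}\le\frac{\check W_y(d)-\check W_y(a)}{d-a}\le\hat w_y(d).
$$

The first inequality holds because $d$ is a contact point, and the second by convexity. None of $\mathrm{rk}(y),\dots,d-1$ is a contact point, so $\hat w_y(d)=\hat w_y(\mathrm{rk}(y))$. ∎

### A.2 Proof of Lem. 2

**(a)** Let $R^\circ$ be the rank of the true label after the first step of $K_w$. Its tail is the linear interpolation of the tail of $R$ between the contact points of $G$. Hence $\mathbb P_y[R^\circ>r]\le T(r)+\gamma$ for all $r$.

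The vector $\hat w_y$ is nondecreasing, and its entries are averages of entries of $w_y$. By Lem. 1,

$$
\begin{aligned}
\mathbb E_y[w_y(R')]&\le\mathbb E_y[\hat w_y(R^\circ)]
=\hat w_y(1)+\sum_{r=1}^{C-1}\big(\hat w_y(r+1)-\hat w_y(r)\big)\,\mathbb P_y[R^\circ>r]\\
&\le\langle\sigma,\hat w_y\rangle+\gamma\,\mathrm{osc}(w_y).
\end{aligned}
$$

Since $W_y(C)=\check W_y(C)$, summation by parts gives

$$
\langle\sigma,w_y-\hat w_y\rangle=\sum_{r=1}^{C-1}(\sigma_r-\sigma_{r+1})\big(W_y(r)-\check W_y(r)\big)\ge0.
$$

**(b)** Let $\mathcal Y'$ be the set of classes satisfying the hypothesis. The Markov kernels on the finite set of rankings form a compact convex set. The tuple of laws of $R'$ under $(\mathbb P_y)_{y\in\mathcal Y'}$ is linear in the kernel, so the attainable tuples also form a compact convex set.

If $(\sigma,\dots,\sigma)$ were outside this set, strict separation would give vectors $w_y$ such that every kernel satisfies

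$$
\sum_{y\in\mathcal Y'}\mathbb E_y[w_y(R')]>\sum_{y\in\mathcal Y'}\langle\sigma,w_y\rangle.
$$

Set $w_y=0$ outside $\mathcal Y'$. By (a) with $\gamma=0$, the kernel $K_w$ violates this inequality. ∎

## Appendix B: Proofs of Price Analysis

In B.1–B.3, $R$ is the rank of the true label under $q$. Put

$$
\ell:=-\ln q_y,\qquad s:=\min\{1,\,2(1-\max_zq_z)\}.
$$

We use two pointwise facts:

$$
\ell\ge s/2;\qquad\text{if } s\le u\le1,\ u>0 \text{ and } R>r\ge1,\ \text{ then }\ \ell\ge\ln(1+r/u). \tag{4}
$$

The first follows from $-\ln t\ge1-t$. For the second, if $u=1$ then $q_y\le1/(r+1)$. If $u<1$, the positions $2,\dots,r+1$ carry total probability at most $u/2$, so $q_y\le u/(2r)\le u/(u+r)$.

We also use Gibbs' inequality: for positive weights $\nu_r$ and a discrete variable $Z$,

$$
H(Z)\le\ln\sum_r\nu_r+\mathbb E\ln(1/\nu_Z).
$$

### B.1 Proof of Prop. 2(a)

By Eq. (4) and Markov's inequality, $\mathbb P_y[R>r]\le V/\ln(1+r)$ for $r\ge1$. Apply Thm. 1 with one bin. The resulting tail $T$ obeys the same bound, and every class has cross-entropy $H(\sigma)$. For $Z\sim\sigma$,

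$$
\mathbb E\ln Z=\int_0^{\ln C}T(\lfloor e^t\rfloor)\,dt\le\Psi.
$$

Gibbs' inequality with $\nu_r=r^{-1-\eta}$ gives $H(\sigma)\le\ln(1+1/\eta)+(1+\eta)\Psi$. Take $\eta=1/\Psi$. ∎

### B.2 Proof of Prop. 2(b)

Part (b) is the case $u=1$, $v=V$ of the following lemma.

**Lemma 3.** Let $0<u\le1$ and $v>0$. Suppose that, for every class, $s\le u$ almost surely and $\mathbb E_y\ell\le v$. Then $q$ has a post-processing $p$ that is locally calibrated to depth $k$, has constant $\mathrm{Conf}_1,\dots,\mathrm{Conf}_k$, and satisfies $\mathrm{CE}_y(p)\le u+v\Phi_k$ for all $y$.

*Proof.* Put $\lambda_r:=\ln(1+r/u)$ and $G(r):=v/\lambda_r$ for $0<r<C$, with $G(0)=1$ and $G(C)=0$. By Eq. (4) and Markov's inequality, Lem. 2(b) applies. It gives a re-ranking with $R'\sim\sigma$ in every class. Define

$$
k':=\max\{k,\lceil e^v\rceil\}\ge2,\qquad Z:=\min\{R',k'+1\},\qquad \Lambda:=\max\{v,\ln2\},\qquad A:=A_k.
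$$

*Step 1: the entropy of $Z$.* We have $\ln(k'+1)\le\Lambda e^{A}$. This is immediate if $k'=k$. Otherwise $k'+1\le e^v+2\le e^{2\Lambda}$, and $e^A\ge2$.

For $t\ge0$ we have $\lambda_{\lfloor e^t\rfloor}\ge\max\{\ln2,t\}$. Since probabilities are at most $1$, it follows that $\mathbb P[R'>e^t]\le v/\max\{\Lambda,t\}$. Hence

$$
\mathbb E\ln Z\le\int_0^{\Lambda e^A}\frac{v\,dt}{\max\{\Lambda,t\}}=v(1+A).
$$

Let $\eta=1/(1+A)$, $\nu_1=1$, and $\nu_r=u\eta\,r^{-1-\eta}$ for $r\ge2$. These weights sum to at most $1+u$. Moreover, $T(1)\le v/\ln(1+1/u)$ gives $T(1)\ln(1/u)\le v$ and $T(1)\le2v$. Gibbs' inequality yields

$$
\begin{aligned}
H(Z)&\le u+T(1)\ln\frac1{u\eta}+(1+\eta)\,\mathbb E\ln Z\\
&\le u+v\big(A+2\ln(1+A)+3\big).
\end{aligned} \tag{5}
$$

If $k'\ge C-1$, give probability $\sigma_r$ to position $r$. The cross-entropy is then $H(Z)$, and we are done. The same holds if $T(k')=0$. Assume from now on that $k'\le C-2$ and $T(k')>0$.

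*Step 2: the remaining labels.* Give probability $\sigma_r$ to each position $r\le k'$. For the other labels $z$, choose

$$
p_z\in\big[\,q_z\min\{\sigma_{k'},T(k')\},\ \sigma_{k'}\big]\qquad\text{with total }T(k').
$$

This is possible because the lower endpoints sum to at most $T(k')$, while the upper endpoints sum to $(C-k')\sigma_{k'}\ge T(k')$. Sort these labels by $p_z$ after the first $k'$ positions. For $r\le k'$, both the confidence and the top-$r$ accuracy of every class equal $1-T(r)$. Furthermore,

$$
\mathrm{CE}_y(p)\le H(Z)+v+T(k')\ln\max\Big\{1,\frac{T(k')}{\sigma_{k'}}\Big\}. \tag{6}
$$

*Step 3: the last term.* Let $a$ be the last contact point of $G$ with $a<k'$. Since $G(k'-1)\le v/\ln k'\le1$, we have $G(a)\ge G(k'-1)$, including when $a=0$. The function $T$ is linear on $[a,k']$, so

$$
\sigma_{k'}=\frac{G(a)-T(k')}{k'-a}\ge\frac{G(k'-1)-G(k')}{k'}.
$$

Using $\lambda_{k'}-\lambda_{k'-1}\ge1/(k'+1)$ and $e^{\lambda_{k'}}\ge k'+1$, we obtain

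$$
\frac{T(k')}{\sigma_{k'}}\le\frac{k'\lambda_{k'-1}}{\lambda_{k'}-\lambda_{k'-1}}\le k'(k'+1)\lambda_{k'}\le e^{3\lambda_{k'}}.
$$

As $T(k')\le v/\lambda_{k'}$, the last term of Eq. (6) is at most $3v$. Combining this with Eq. (5) proves the lemma. ∎

### B.3 Proof of Prop. 2(c)

If $V\ge1/4$, part (b) suffices. Otherwise choose an integer $J\ge0$ with $u_0:=2^{-J}\in[4V,8V)$, and put $u_j:=2^ju_0$ for $0\le j\le J$.

The *level* of a prediction is the least $j$ with $s\le u_j$. Let $\ell_{yj}:=\mathbb E_y[\ell\,\mathbf 1[\text{level }j]]$, so that $\sum_j\ell_{yj}\le V$. Eq. (4) and Markov's inequality give

$$
\mathbb P_y[\text{level }j]\le\frac{4\ell_{yj}}{u_j}\ \ (j\ge1),\qquad
\mathbb P_y[R>1]\le2V,\qquad
\mathbb P_y[\text{level }0,\ R=1]\ge\frac12. \tag{7}
$$

For the last bound, note that $\ell\ge u_0/2\ge2V$ outside the stated event.

*Construction of the bins.* A prediction of level $j\ge1$ goes to bin $j$. A prediction of level $0$ whose top label is $z$ goes to bin $j\ge1$ with probability

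$$
\theta_{zj}:=\frac{\ell_{zj}}{u_j}+4^{-j-1}\le2^{-j-1}.
$$

Otherwise it stays in bin $0$, which happens with probability at least $1/2$. Every prediction in bin $j$ has $s\le u_j$. Write $m_{yj}:=\mathbb P_y[B=j]$.

*The loss within a bin.* For $j\ge1$, Eq. (7) gives $m_{yj}\ge\theta_{yj}/2$. Since $V\le u_0/4$,

$$
\mathbb E_y[\ell\,\mathbf 1[B=j]]\le\ell_{yj}+2^{-j-1}V\le u_j\theta_{yj}\le2u_jm_{yj}.
$$

For $j=0$ we have $m_{y0}\ge1/4$, so $\mathbb E_y[\ell\mid B=0]\le4V\le u_0$.

We may therefore apply Lem. 3 to the conditional distributions in bin $j$, with $u=u_j$ and $v=2u_j$. The first $k$ confidences are functions of the bin, so the combined predictor is locally calibrated to depth $k$.

*The total loss.* For $j\ge1$, Eq. (7) also gives

$$
m_{yj}\le\frac{4\ell_{yj}}{u_j}+\theta_{yj}+2^{-j}V.
$$

Since $Ju_0\le1$, it follows that

$$
\sum_{j=0}^Ju_jm_{yj}\le u_0+5V+\frac{u_0}4+Ju_0V\le16V.
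$$

Hence $\mathrm{CE}_y(p)\le16V(1+2\Phi_k)\le35V\Phi_k$, because $\Phi_k\ge7$. ∎

### B.4 Proof of Prop. 3

Fix an integer $h\ge2$ and assume $k\ge2h^2$. Put

$$
\eta:=1/h,\qquad n:=\lfloor k/h\rfloor,\qquad \varepsilon:=1/\ln k.
$$

*The problem.* There is one input $x_y$ for each class. Each class $y>n$ always produces $x_y$. Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to a true class drawn uniformly from $\{n+1,\dots,C\}$. For $y\le n$, set

$$
\nu_y:=(1-e^{-V})\,\eta\,(y+1)^{-1-\eta},\qquad b_y:=\min\Big\{1,\frac{V}{\ln(1/\nu_y)}\Big\}.
$$

Class $y\le n$ produces a uniform element of $\{x_{n+1},\dots,x_C\}$ with probability $b_y$, and produces $x_y$ otherwise. The sequence $b_y$ is nonincreasing, and $\sum_y\nu_y\le1-e^{-V}$.

*A good predictor.* At $x_y$ with $y\le n$, let $q$ be the point mass on $y$. At $x_z$ with $z>n$, let $q$ give $\nu_y$ to each $y\le n$ and the remaining mass, which is at least $e^{-V}$, to $z$. Then every class has cross-entropy at most $V$.

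*Calibration forces low confidence.* Let $p$ satisfy the hypothesis of the proposition. From now on, ranks and confidences refer to $p$. Fix an integer $1\le r\le n/h$ and put $U:=1-\mathrm{Conf}_r$.

The function $1/(U+h\varepsilon)$ is bounded by $1/(h\varepsilon)$. For $y\le n$, Eq. (2) therefore gives

$$
b_y\,\bar{\mathbb E}\left[\frac{\mathbf 1[\mathrm{rk}(y)>r]}{U+h\varepsilon}\right]
\le\mathbb E_y\left[\frac{\mathbf 1[R>r]}{U+h\varepsilon}\right]
\le\mathbb E_y\left[\frac{U}{U+h\varepsilon}\right]+\eta\le1+\eta.
$$

Every ranking places at least $(h-1)r$ of the labels $1,\dots,hr$ outside the top $r$. Summing over these labels gives

$$
b_{hr}\,(h-1)r\ \bar{\mathbb E}\left[\frac1{U+h\varepsilon}\right]\le(1+\eta)\,hr.
$$

Now apply Jensen's inequality, together with Eq. (2) for the classes $y>n$ and a constant test function. We get

$$
\bar{\mathbb P}[R>r]\ \ge\ \bar{\mathbb E}U-\varepsilon\ \ge\ \frac{1-\eta}{1+\eta}\,b_{hr}-(h+1)\varepsilon. \tag{8}
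$$

*Summing over the depths.* Put $a:=\ln\frac{h(h+1)}{1-e^{-V}}$ and $t_0:=\ln(n/h)$. Then $\ln k-\ln(2h^2)\le t_0\le\ln k$. For $0\le t\le t_0$ and $r=\lfloor e^t\rfloor$, we have $\ln(1/\nu_{hr})\le(1+\eta)(t+a)$.

The true label receives probability at most $1/R$. By Eq. (8), the average cross-entropy of the classes $y>n$ is therefore at least

$$
\begin{aligned}
\bar{\mathbb E}\ln R&\ge\int_0^{t_0}\bar{\mathbb P}\big[R>\lfloor e^t\rfloor\big]\,dt\\
&\ge\frac{1-\eta}{(1+\eta)^2}\int_0^{t_0}\min\Big\{1,\frac V{t+a}\Big\}\,dt-(h+1)\\
&\ge\frac{1-\eta}{(1+\eta)^2}\big(\Psi(V,k)-a-\ln(2h^2)\big)-(h+1).
\end{aligned}
$$

These classes make up a fraction at least $1-\eta$ of all classes, and the others have nonnegative loss. The additive terms are bounded in terms of $h$ and $V_0$, while $\Psi(V,k)\ge\Psi(V_0,k)\to\infty$. Choosing first $h$ and then $k_0$ large enough completes the proof. ∎

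## Appendix C: Proof of the Localized Guarantee (Thm. 3)

Condition on the bins of all samples and fix one bin. Until the last step, class distributions are conditional on this bin. Fix a class $y$ with $n:=n_y\ge1$.

*The target.* By Hoeffding's inequality, with probability at least $1-2(C-1)e^{-L}$,

$$
\big|\hat T_y(r)-\mathbb P_y[R>r]\big|\le\sqrt{L/(2n)}\qquad\text{for all }0<r<C.
$$

When this holds for all participating classes,

$$
G(r)\le\max_z\mathbb P_z[R>r],\qquad \mathbb P_y[R>r]\le G(r)+\sqrt{2L/n}. \tag{9}
$$

The first inequality proves the claim about the confidences, since $\mathrm{Conf}_r=1-T(r)\ge1-G(r)$.

*The updates.* Let $\mu_i$ be the law of $R_{y,i}$ given the first halves and all earlier updates. The costs used on $I_{y,i}$ depend only on updates at times strictly before $i/n$, and the $i$-th sample is independent of all earlier updates. Hence $\mu_i$ is the law of the new rank of a fresh class-$y$ input when $\omega$ is uniform on $I_{y,i}$. The final predictor thus has rank law $\mu=\frac1n\sum_i\mu_i$ on class $y$.

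Each $g\in\mathcal G$ has values in $[-1,1]$, oscillation at most $1$, and $\langle\sigma,g\rangle=0$. The same holds for each $w_{y,i}$. By Lem. 2(a) and Eq. (9), whatever the other classes do,

$$
\langle\mu_i,w_{y,i}\rangle\le\sqrt{2L/n}. \tag{10}
$$

Exponential weighting with rate $\beta$ and gains in $[-1,1]$ has regret at most $\ln|\mathcal G|/\beta+\beta n/2$ on every sequence [18, Thm. 2.2, rescaled]. Here $\ln|\mathcal G|\le L$ and $\beta=\sqrt{2L/n}$, so for every $g\in\mathcal G$,

$$
\sum_{i=1}^n(g-w_{y,i})(R_{y,i})\le\sqrt{2nL}. \tag{11}
$$

The vector $g-w_{y,i}$ is determined before the $i$-th update and has oscillation at most $2$. By the Azuma–Hoeffding inequality, with probability at least $1-2(C-1)e^{-L}$, every $g\in\mathcal G$ satisfies

$$
\sum_{i=1}^n\langle\mu_i,g-w_{y,i}\rangle\le\sum_{i=1}^n(g-w_{y,i})(R_{y,i})+\sqrt{2nL}. \tag{12}
$$

Eqs. (10)–(12) give $\langle\mu,g\rangle\le3\sqrt{2L/n}$ for all $g\in\mathcal G$. Equivalently,

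$$
\max_r\big|\mathbb P_y[R'\le r]-\mathrm{Conf}_r\big|\le3\sqrt{2L/n}. \tag{13}
$$

*Combining the bins.* Let $m_b$ be the mass of bin $b$ under class $y$. We claim that the left side of Eq. (13) is at most $10\sqrt{L/(N_ym_b)}$ whenever $m_b>0$.

The claim is trivial if $N_ym_b<100L$. Otherwise, by Chernoff's bound, the bin receives at least $N_ym_b/2$ samples of class $y$ with probability at least $1-e^{-L}$. Then $n\ge N_ym_b/5$, and the claim follows from $3\sqrt{10}<10$.

The confidence is a function of the bin. The triangle and Cauchy–Schwarz inequalities therefore give

$$
\mathrm{ECE}_{y,r}\le10\sum_{b=1}^M\sqrt{\frac{m_bL}{N_y}}\le10\sqrt{\frac{ML}{N_y}}.
$$

Each of the $CM$ pairs of a class and a bin contributes a failure probability of at most $4Ce^{-L}$. The total is at most $\delta$. ∎
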